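# Flow Models under Their Own Covariate Shift: Sharp Error Bounds and Applications to Conditional Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity field of a flow model is trained on the marginals of an interpolant and then evaluated along the trajectories that it generates. This is a covariate shift, and its density ratio can be exponentially large in the Lipschitz constant $\Lambda$ of the estimated field. The standard Wasserstein bounds multiply the training risk $\epsilon^2$ by $e^{2\Lambda}$. We show that, for a Lipschitz true field and a truncated estimate in dimension $d$, the factor $(1+2\Lambda/d)^d$ suffices up to logarithms, and that the bound remains linear in the risk. This factor is sharp in $\Lambda$ and $d$ jointly, up to a constant in the exponent. We also treat unbounded Jacobians. If the Jacobian has $L^p$ norm at most $\Lambda$ with $p>d$, the worst squared Wasserstein error has order $\Lambda^d\epsilon^{2(1-d/p)}$ times a logarithmic factor that we determine exactly. If $p\le d$ and $d\ge2$, it does not tend to zero with $\epsilon$. As an application, we remove the exponential factor from the bounds of Xu, Yu and Huang for conditional flows under covariate shift.

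## 1. Introduction

Flow models generate a distribution by solving an ordinary differential equation whose velocity field is fitted by least squares [1, 14]. Their error analysis has two steps: bounding the regression risk, and converting that risk into a distance between distributions. This paper concerns the second step.

Let $v$ be the true field on $\mathbb R^d$ and $\hat v$ an estimate. Started from a standard Gaussian vector, they produce laws $\rho_\tau$ and $\hat\rho_\tau$ at time $\tau\in[0,1]$. Training makes $\hat v-v$ small under $\rho_\tau$, whereas sampling evaluates it under $\hat\rho_\tau$. Practitioners call this mismatch exposure bias [15].

Xu, Yu and Huang [17] study how risk passes from a source domain to a target domain when the density ratio is unbounded. They show that a sub-exponential ratio costs one logarithm, and they apply this to the conditioning variable of a flow model. Their bounds for that model also contain a factor $\exp(1+2\Lambda)$, where $\Lambda$ is the Lipschitz constant imposed on the network. This factor is the price paid for a second shift, from $\rho_\tau$ to $\hat\rho_\tau$. It is natural to ask whether risk transfers cheaply across this shift too, and what replaces the tail condition.

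The density ratio is of little use here. Take $v=0$, and let $\hat v$ have coordinates $-\Lambda h\sin(y_i/h)$. The training risk is at most $d\Lambda^2h^2$. Yet in each coordinate the flow squeezes half of every period into an interval of length at most $4he^{-\Lambda}$. As $h\to0$, the ratio $\hat\rho_1/\rho_1$ therefore reaches the order $e^{d\Lambda}$ with probability bounded away from zero.

The usual tool is Grönwall's inequality, which gives $W_2^2\le e^{2\Lambda}\epsilon^2$ for training risk $\epsilon^2$ [1, 3]. Kunkel [13] shows that the exponential is attained when the true flow itself expands exponentially. Both [13] and Stéphanovitch [16] keep the exponent bounded by proving regularity of the true field and requiring similar regularity of the estimate. Huang, Huang and Lin [10] avoid an exponential in total variation, but they need bounded second derivatives and obtain the power $\epsilon^{1/2}$. Stability estimates for Sobolev fields [7] require a bound on compression and give a logarithmic modulus; see Cont [6] for their use with learned scores. Zhou [18] shows that errors far in the tails can destroy the Wasserstein convergence of discretized samplers.

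Our starting point is a form of Grönwall's inequality that depends on the dimension. If $u_\tau$ is $\Lambda$-Lipschitz and has flow $\Phi_\tau$, then
$$
\int_{\mathbb R^d}|\Phi_1(y)-y|^2\,dy\le\Big(1+\frac{2\Lambda}{d}\Big)^d\int_0^1\!\!\int_{\mathbb R^d}|u_\tau(y)|^2\,dy\,d\tau. \tag{1}
$$
The factor is always smaller than $e^{2\Lambda}$, and it is polynomial in $\Lambda$ for fixed $d$. The flow can compress mass by a factor $e^{d\Lambda}$, but moving the compressed mass at speed $s$ still requires the field to be large on a ball of radius about $s/\Lambda$. The training risk sees that ball.

We make two contributions. First, we determine the cost of the self-induced shift for truncated fields with Gaussian initialization. The role of the tail condition in [17] is taken by the moments of the Jacobian of $\hat v$, and more than $d$ moments are needed. Second, we combine this result with an external shift in the conditioning variable. For the estimator of [17], the exponential factor becomes $\Lambda^{d}$ times a power of $\log N$.

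The threshold $p=d$ is familiar from the uniqueness theory of Sobolev ODEs. Almost every trajectory is unique for $p>d$ [5], and uniqueness can fail for $p<d$ [4, 12]. Our use of Morrey's inequality is in the spirit of [5], and moving small cubes through a hierarchy of scales is in the spirit of [12]. To our knowledge, inequality (1), the exact orders below and the matching lower bounds are new.

Section 2 fixes notation. Section 3 gives the upper bounds and Section 4 proves them sharp. Section 5 treats conditional flows, and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Velocity fields and risks

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(y,r)$ for an open ball, and $\gamma$ for the standard Gaussian law on $\mathbb R^d$, with density $\phi$.

A *field* is a Borel map $(y,\tau)\mapsto u_\tau(y)\in\mathbb R^d$ on $\mathbb R^d\times[0,1]$ such that $u_\tau(0)$ is bounded and $u_\tau$ is Lipschitz uniformly in $\tau$, with an unspecified constant. Every ReLU network is a field, and every field has a unique flow. Lipschitz constants always refer to the variable $y$.

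Given fields $v$ and $\hat v$, let
$$
\dot Z_\tau=v_\tau(Z_\tau),\qquad \dot{\hat Z}_\tau=\hat v_\tau(\hat Z_\tau),\qquad Z_0=\hat Z_0\sim\gamma .
$$
Denote the laws of $Z_\tau$ and $\hat Z_\tau$, and their densities, by $\rho_\tau$ and $\hat\rho_\tau$. Put $g_\tau=|\hat v_\tau-v_\tau|$. The *training risk* and the *sampling risk* are
$$
\mathcal R=\int_0^1\mathbb E\,g_\tau(Z_\tau)^2\,d\tau,\qquad \hat{\mathcal R}=\int_0^1\mathbb E\,g_\tau(\hat Z_\tau)^2\,d\tau .
$$
They are the source and target risks of the self-induced shift.

Let $\Delta_\tau=|\hat Z_\tau-Z_\tau|$ and $D=\sup_\tau\Delta_\tau$. If $v$ is $K$-Lipschitz, then for almost every $\tau$,
$$
\dot\Delta_\tau\le K\Delta_\tau+g_\tau(\hat Z_\tau). \tag{2}
$$
Consequently $W_2^2(\hat\rho_1,\rho_1)\le\mathbb ED^2\le e^{2K}\hat{\mathcal R}$.

### 2.2. Jacobian moments and local comparability

For $1\le p<\infty$, define
$$
\|\nabla\hat v\|_p=\Big(\int_0^1\mathbb E\,\|\nabla\hat v_\tau(Z_\tau)\|_{\rm op}^p\,d\tau\Big)^{1/p},
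$$
and let $\|\nabla\hat v\|_\infty$ be the Lipschitz constant of $\hat v$. For finite $p$, this is an average under the training distribution and can be used as a penalty. The case $p=2$ corresponds to Frobenius regularization of the Jacobian, as in [9].

**Definition 2.1 (Local comparability).** Let $H\ge1$ and $\ell\in(0,\infty]$. A density $\rho$ is *$(H,\ell)$-comparable on a Borel set $S$* if $\rho(y)\le H\rho(y')$ whenever $y\in S$ and $|y-y'|\le\ell$.

The Gaussian density is $(e^2,1/R)$-comparable on the ball of radius $R\ge1$. The shrinking scale $1/R$ is the source of the logarithms in our results.

### 2.3. Conditional flows

As in [17], let $(X^s,Y^s)\in\mathbb R^{d_x}\times\mathbb R^d$ be the source pair. Let $X^t$ be the target covariate, with density ratio $r_0$ relative to $X^s$. The conditional law of the response is the same in both domains.

For an independent $\xi\sim\gamma$, set $Y_\tau=a_\tau\xi+b_\tau Y^s$, where $a$ and $b$ are continuously differentiable, $a_0=b_1=1$ and $a_1=b_0=0$. The true field is
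$$
v_0(x,y,\tau)=\mathbb E(\dot a_\tau\xi+\dot b_\tau Y^s\mid X^s=x,\ Y_\tau=y).
$$
For an estimator $\hat v$, let $W(x)$ be the 2-Wasserstein distance between the generated law and the true conditional law at $x$. Define
$$
\mathcal R^s=\int_0^1\mathbb E\,|(\hat v-v_0)(X^s,Y_\tau,\tau)|^2\,d\tau,\qquad \mathcal E^s=\mathbb E\,W(X^s)^2,\qquad \mathcal E^t=\mathbb E\,W(X^t)^2 .
$$
These expectations include the training sample.

## 3. The self-induced shift: error analysis

### 3.1. A dimensional Grönwall inequality

**Theorem 3.1.** *Assume that*

*(i) $v$ is $K$-Lipschitz and $\hat v-v$ is $\Lambda$-Lipschitz, with $\Lambda>0$;*

*(ii) each $\rho_\tau$ is $(H,\ell)$-comparable on a set $S_\tau$, and $\Omega$ is an event on which $Z_\tau\in S_\tau$ for all $\tau$.*

*Then*
$$
\mathbb E\big[1_\Omega(D\wedge\ell)^2\big]\le He^{2K}\Big(1+\frac{2\Lambda}d\Big)^d\mathcal R, \tag{3}
$$
$$
\mathbb E\Big[1_{\Omega\cap\{D<\ell\}}\int_0^1g_\tau(\hat Z_\tau)^2d\tau\Big]\le H(1+de^K)^2\Big(1+\frac{2\Lambda}d\Big)^d\mathcal R. \tag{4}
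$$

The proof does not require the initial law to be Gaussian, or even finite. Lebesgue measure with $v=0$, $H=1$ and $\ell=\infty$ gives (1).

The idea is to majorize $g_\tau$ by a function with a smaller Lipschitz constant $\theta$. This multiplies the squared norm by at most $(\Lambda/\theta)^d$, while Grönwall's inequality now pays only for $\theta$. A suitable time-dependent $\theta$ produces the stated factor.

**Remark 1.** If the Lipschitz constants are $K_\tau$ and $\Lambda_\tau$, then (3) holds with $K=\int_0^1K_\tau\,d\tau$ and $\Lambda=\int_0^1\Lambda_\tau\,d\tau$. In the proof, replace $\Lambda\tau$ by $\int_0^\tau\Lambda_s\,ds$.

### 3.2. Truncated fields with bounded or unbounded Jacobians

Inequality (3) controls a trajectory until it has moved a distance $\ell$ from the true one. Truncation of the network, which is part of the estimator in [17], controls it afterwards.

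**Theorem 3.2.** *Let $p\in(d,\infty]$, $\alpha=1-d/p$, $B\ge1$ and $\Lambda\ge1$. Assume that*

*(i) $v$ is $K$-Lipschitz and $|v_\tau(0)|\le B$;*

*(ii) $|\hat v|\le B$, $\|\nabla\hat v\|_p\le\Lambda$ and $\mathcal R\le\epsilon^2$.*

*Put $\eta=\Lambda^d\epsilon^{2\alpha}$. Then, for every $R\ge1$,*
$$
W_2^2(\hat\rho_1,\rho_1)\le C\big\{(B+KR)^2R^{2\alpha}\,\eta+B^2e^{-R^2/4}\big\}, \tag{5}
$$
*where $C$ depends only on $d$, $p$ and $K$. For $p=\infty$, the same bound holds for $\hat{\mathcal R}$.*

When $\eta$ is small, the choice $R^2=4\log(1/\eta)$ gives $W_2^2\lesssim\eta$ up to the factor $B^2$ and logarithms. For $p=\infty$, the sampling risk thus exceeds the training risk by at most $B^2\Lambda^d$ and logarithms, whatever the density ratio may be.

**Remark 2.** The sharper versions of Grönwall's bound use only the one-sided condition $\langle\hat v_\tau(y)-\hat v_\tau(y'),y-y'\rangle\le\Lambda|y-y'|^2$. The case $p=\infty$ of Theorem 3.2 also holds under this condition in place of $\|\nabla\hat v\|_\infty\le\Lambda$; see Section B.2.

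## 4. Optimality of the error bounds

All lower bounds hold in the simplest model. If $Y^s\sim\gamma$ is independent of $X^s$, $a_\tau=\cos(\pi\tau/2)$ and $b_\tau=\sin(\pi\tau/2)$, then $v_0=0$. In this section we therefore take $v=0$ and $\rho_\tau=\gamma$. Define
$$
\omega_p(\epsilon,\Lambda,B)=\sup\big\{W_2^2(\hat\rho_1,\gamma):\ |\hat v|\le B,\ \|\nabla\hat v\|_p\le\Lambda,\ \mathcal R\le\epsilon^2\big\}.
$$

**Theorem 4.1.** *Let $p\in(d,\infty]$, $\alpha=1-d/p$ and $\eta=\Lambda^d\epsilon^{2\alpha}$. There are positive constants $c$, $C$ and $\eta_0$, depending only on $d$ and $p$, with the following property. Assume that*

*(i) $B\ge1$, $\Lambda\ge1$ and $0<\eta\le\eta_0$;*

*(ii) $B\le e^\Lambda$ if $p<\infty$, and $B\log(1/\eta)\le e^{c\Lambda}$ if $p=\infty$.*

*Then*
$$
c\,B^2\eta\{\log(1/\eta)\}^\alpha\le\omega_p(\epsilon,\Lambda,B)\le C\,B^2\eta\{\log(1/\eta)\}^\alpha .
$$

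For $p=\infty$, some restriction like (ii) is needed, because $\omega_\infty\le e^{2\Lambda}\epsilon^2$.

Two consequences are worth noting. For fixed $B$ and $\epsilon\to0$, we have $\omega_\infty\to0$ if and only if $\Lambda=o(\epsilon^{-2/d})$. Grönwall's inequality allows only $\Lambda<\log(1/\epsilon)$. Also, truncation cannot be dropped: taking $\eta=\eta_0$ and $B$ as large as (ii) permits gives an amplification that is exponential in $\Lambda$.

The next result addresses the dependence on the dimension.

**Theorem 4.2.** *There are absolute constants $C_0,c_0>0$ such that the following holds for every $d\ge1$.*

*(i) If $\Lambda\ge C_0d$, there are $\Lambda$-Lipschitz fields of arbitrarily small supremum norm with $W_2^2(\hat\rho_1,\gamma)\ge\{\Lambda/(C_0d)\}^d\,\mathcal R>0$.*

*(ii) If $\Lambda\ge eC_0$, there are such fields with $W_2^2(\hat\rho_1,\gamma)\ge(1+\Lambda/d)^{c_0d}\,\mathcal R>0$.*

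Thus the logarithm of the best factor in (3) has order $d\log(1+\Lambda/d)$ for large $\Lambda$, uniformly in $d$. The amplification is exponential while $\Lambda\lesssim d$ and polynomial of degree $d$ afterwards.

Both theorems rest on one construction. It gathers mass into many small clusters and then merges them through a sequence of dyadic scales. The early stages are cheap because they are slow. The late stages are cheap because the field vanishes away from the clusters.

**Theorem 4.3.** *Let $d\ge2$ and $1\le p\le d$. For every $\Lambda>0$,*
$$
\inf_{\epsilon>0}\omega_p(\epsilon,\Lambda,1)>0 .
$$

In particular, a bound on the mean squared Jacobian turns small training risk into small Wasserstein error only when $d=1$.

**Remark 3.** Each field that we construct is piecewise continuous in $\tau$ and compactly supported in the coordinates on which it depends. Mollify it and interpolate linearly on a fine simplicial grid. This changes $\mathcal R$ and $W_2$ arbitrarily little, and increases $\sup|\hat v|$ and $\|\nabla\hat v\|_p$ arbitrarily little. The result is a ReLU network [2]. Up to constants, the lower bounds therefore hold for ReLU networks of unrestricted size.

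## 5. Conditional flow models under covariate shift

We now allow both shifts at once. Only the dimension $d$ of the response enters the amplification factor.

**Theorem 5.1.** *Let $p\in(d,\infty]$, $\alpha=1-d/p$, $B\ge1$ and $\Lambda\ge1$. Assume that*

*(i) for each $x$, the flow of $v_0(x,\cdot,\cdot)$ started from $\gamma$ has the laws of $Y_\tau\mid X^s=x$ as its marginals;*

*(ii) $v_0$ is $K$-Lipschitz in $y$, and $|v_0(x,0,\tau)|\le K(1+\|x\|_\infty)$;*

*(iii) $\|X^s\|_\infty$ and $r_0(X^s)$ are sub-exponential;*

*(iv) each $\hat v(x,\cdot,\cdot)$ is a field bounded by $B$, and $\int_0^1\mathbb E\|\nabla_y\hat v(X^s,Y_\tau,\tau)\|_{\rm op}^p\,d\tau\le\Lambda^p$. For $p=\infty$, this last condition means that $\hat v$ is $\Lambda$-Lipschitz in $y$.*

*Then, for every $N\ge2$,*
$$
\mathcal E^s\le C(B+\log N)^2\big\{(\log N)^{\alpha}\Lambda^d(\mathcal R^s)^\alpha+N^{-1}\big\},
$$
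$$
\mathcal E^t\le C(B+\log N)^2\big\{(\log N)^{1+\alpha}\Lambda^d(\mathcal R^s)^\alpha+N^{-1}\big\},
$$
*where $C$ does not depend on $N$, $B$, $\Lambda$ or $\hat v$.*

Consider the least squares network in Theorem 5.4 of [17], trained on $N$ source pairs. Its coordinates are truncated at $(\log N)^{(1+\kappa)/2}$ for some $\kappa\in(0,1)$, and its Lipschitz constant $\Lambda_N$ has the same value. The proof of that theorem establishes
$$
\mathcal R^s\le CN^{-2/(d_x+d+3)}(\log N)^{6+2\kappa}. \tag{6}
$$
This bound persists for larger $\Lambda_N$. The stochastic error there is bounded without using the Lipschitz constraint, and the approximating network remains admissible.

The assumptions of that theorem imply (i)–(iii). For (ii), note that their Sobolev condition bounds $2u\nabla_yv_0$ and $v_0$ on $[-u,u]^{d_x+d}$ by a constant times $u+1$. Theorem 5.1 with $p=\infty$ now gives the following.

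**Corollary 5.2.** *Under the assumptions of Theorem 5.4 of [17], with any $\Lambda_N\ge(\log N)^{(1+\kappa)/2}$,*
$$
\mathcal E^s\le C\Lambda_N^{d}N^{-\frac2{d_x+d+3}}(\log N)^{9+2\kappa},\qquad 
\mathcal E^t\le C\Lambda_N^{d}N^{-\frac2{d_x+d+3}}(\log N)^{10+2\kappa}.
$$

For the tuning of [17], this replaces $\exp\{1+2(\log N)^{(1+\kappa)/2}\}$ by a power of $\log N$. It also preserves the exponent of $N$ for every $\Lambda_N=N^{o(1)}$. The exponential bound is already vacuous at $\Lambda_N=\log N$.

## 6. Conclusion

We have determined how much a truncated flow model can lose by being evaluated on its own samples. The loss is governed by the Jacobian of the estimate. It is polynomial of degree $d$ in the Lipschitz constant, it changes the exponent of the risk when only $p>d$ moments are controlled, and it cannot be controlled with $d$ moments when $d\ge2$.

The results have three limitations. Our constants remain exponential in the Lipschitz constant of the true field, and some such dependence is unavoidable [13]. The lower bounds concern the worst field with a given training risk, so a particular training algorithm may do better. Finally, we treat the exact ODE and leave time discretization aside.

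# Appendix

## A. Auxiliary lemmas

### A.1. Dilation of balls and Lipschitz majorants

For Lebesgue measure, inequalities of the following type are classical; see Kneser [11] for equal radii. We need a weighted version.

**Lemma A.1.** *Let the measure $\mu$ have a density $\rho$ that is $(H,\ell)$-comparable on $S$. For any family of balls with radii $r_i\le\ell$ and any $0<\lambda\le1$,*
$$
\mu\Big(S\cap\bigcup_i\mathbb B(y_i,r_i)\Big)\le H\lambda^{-d}\mu\Big(\bigcup_i\mathbb B(y_i,\lambda r_i)\Big).
$$

*Proof.* By passing to a countable subcover and using monotone convergence, we may assume that the family is finite. Let $U$ be its union. For $y\in U$, let $i(y)$ be the least index minimizing $|y-y_i|^2-r_i^2$. The minimum is negative, so $y\in\mathbb B(y_{i(y)},r_{i(y)})$.

Set $Ty=\lambda y+(1-\lambda)y_{i(y)}$. Then $Ty\in\mathbb B(y_{i(y)},\lambda r_{i(y)})$ and $|Ty-y|\le\ell$. Adding the minimality inequalities at $y$ and $y'$ gives $\langle y-y',y_{i(y)}-y_{i(y')}\rangle\ge0$. Hence $\langle y-y',Ty-Ty'\rangle\ge\lambda|y-y'|^2$, and $T$ is injective.

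On each of finitely many Borel pieces, $T$ is a homothety of ratio $\lambda$. Therefore
$$
\mu(S\cap U)\le H\int_U\rho(Ty)\,dy=H\lambda^{-d}\mu(TU).\qquad\square
$$

For continuous $g\ge0$, define the localized Pasch–Hausdorff envelope
$$
g^\theta(y)=\sup_{|y'-y|<\ell}\{g(y')-\theta|y'-y|\}.
$$

**Lemma A.2.** *Let $\mu$ be as in Lemma A.1. If $g\ge0$ is $\Lambda$-Lipschitz and $0<\theta\le\Lambda$, then*
$$
\int_S(g^\theta)^2d\mu\le H(\Lambda/\theta)^d\int g^2d\mu .
$$

*Proof.* Fix $s\ge0$. The set $\{g^\theta>s\}$ is the union, over $y'$ with $g(y')>s$, of the balls $\mathbb B(y',r)$ with $r=\min\{\ell,(g(y')-s)/\theta\}$. The concentric balls of radius $\theta r/\Lambda$ lie in $\{g>s\}$. Lemma A.1 gives
$$
\mu(S\cap\{g^\theta>s\})\le H(\Lambda/\theta)^d\mu(g>s).
$$
Integrate against $2s\,ds$. $\square$

### A.2. Comparability of the true marginals

**Lemma A.3.** *If $v$ is $K$-Lipschitz and $R\ge1$, then assumption (ii) of Theorem 3.1 holds with $\Omega=\{|Z_0|\le R\}$, $\ell=e^{-K}/R$ and $H=e^{2dK+2}$.*

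*Proof.* The flow $\Phi_\tau$ of $v$ and its inverse are $e^K$-Lipschitz. Thus $\rho_\tau$ has a version lying everywhere between $e^{-dK}\phi\circ\Phi_\tau^{-1}$ and $e^{dK}\phi\circ\Phi_\tau^{-1}$. Take $S_\tau=\Phi_\tau(\{|z|\le R\})$. If $|z|\le R$ and $|\Phi_\tau z-\Phi_\tau z'|\le\ell$, then $|z-z'|\le1/R$. Hence $\phi(z)\le e^2\phi(z')$. $\square$

### A.3. A merging cascade

**Lemma A.4.** *Let $p\in(d,\infty]$, $\beta=(1-d/p)/(2d)$ and $0<\sigma\le1/32$. There are a set $E\subset Q=[-\frac12,\frac12]^d$ of volume at least $16^{-d}$ and a field $u$ with the following properties. The field vanishes for $\tau>1/2$ and outside $\mathbb B(0,\sqrt d)$, and its flow carries $E$ into $[-\sigma,\sigma]^d$ by time $1/2$. Moreover,*
$$
|u|\le\frac{4\sqrt d}\beta,\qquad \operatorname{Lip}(u_\tau)\le\frac4{\beta\sigma},\qquad \iint|u|^2\,dx\,d\tau\le\frac{14d}\beta(17\sigma)^d .
$$
*If $p<\infty$, then also $\iint\|\nabla u\|_{\rm op}^p\,dx\,d\tau\le C_{d,p}\,\sigma^{d-p}$.*

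*Proof.* **Step 1. The scales.** Put $\sigma_j=2^{j/d}\sigma$. Let $k\ge1$ be the largest index with $\sigma_k\le1/16$, so that $\sigma_k>1/32$. Divide $Q$ into dyadic cells of side $2^{-j}$. Let $E_j$ be the union of the concentric closed cubes of half-side $\sigma_j2^{-j}$. Then $E=E_k$ has volume $(2\sigma_k)^d\ge16^{-d}$, and $E_0=[-\sigma,\sigma]^d$.

We run stages $j=k-1,\dots,0$ in this order. Stage $j$ carries $E_{j+1}$ into $E_j$ and lasts $t_j=\frac\beta4\,2^{-\beta j}$. Since $1-2^{-\beta}\ge\beta/2$, the total duration is at most $1/2$.

**Step 2. One stage.** Rescale and translate so that the cells of level $j$ are unit cubes with centers in a finite set $\Gamma\subset\mathbb Z^d$. Since $\sigma_{j+1}\le2\sigma_j$, the set $E_{j+1}$ lies in $\Gamma+F$, where
$$
F=\big\{x:\ \big||x_i|-\tfrac14\big|\le\sigma_j\text{ for all }i\big\}.
$$

For $2\sigma_j\le r\le1$, let $\psi_r$ be the continuous 1-periodic function that equals $x/r$ for $|x|\le3r/8$, vanishes at $\pm1/2$, and is linear in between. Then $|\psi_r|\le3/8$ and $\operatorname{Lip}(\psi_r)\le\max(1/r,3)\le1/(2\sigma_j)$. Define
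$$
U_r(x)=\Big(1-\frac{\operatorname{dist}(x,\Gamma+rF)}{\sigma_j\sqrt d}\Big)_+\big(\psi_r(x_1),\dots,\psi_r(x_d)\big).
$$
We have $|U_r|\le\sqrt d$ and $\operatorname{Lip}(U_r)\le1/(2\sigma_j)+3/(8\sigma_j)\le1/\sigma_j$.

Let $r$ decrease linearly from $1$ to $2\sigma_j$ during the stage, and use the field $\dot r\,U_r$. For $z\in\Gamma$ and $x\in F$, we have $|x_i|\le5/16$, so $U_r(z+rx)=x$. Thus $z+rx$ is a trajectory. It ends in $z+[-\sigma_j,\sigma_j]^d$, as required.

The support of $U_r$ is covered by $2^d$ balls of radius $2\sigma_j\sqrt d$ per cell. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $4\sqrt{2\pi e}<17$. In the original coordinates, the field of stage $j$ therefore satisfies
$$
|u|\le\frac{2^{-j}\sqrt d}{t_j},\qquad \operatorname{Lip}(u_\tau)\le\frac1{\sigma_jt_j},\qquad \operatorname{vol}(\operatorname{supp}u_\tau)\le(17\sigma_j)^d .
$$
Its support lies within distance $\sqrt d/16$ of $Q$.

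**Step 3. Summation.** The first two bounds of the lemma follow from $\beta\le1/(2d)$. Next,
$$
\iint|u|^2\le\sum_j\frac{4^{-j}d}{t_j}(17\sigma)^d2^j=\frac{4d}\beta(17\sigma)^d\sum_j2^{-(1-\beta)j}\le\frac{14d}\beta(17\sigma)^d .
$$
For $p<\infty$, we have $\beta(p-1)\le(p-d)/(2d)$. Hence
$$
\iint\|\nabla u\|_{\rm op}^p\le17^d\sum_jt_j^{1-p}\sigma_j^{d-p}\le17^d(4/\beta)^{p-1}\sigma^{d-p}\sum_j2^{-j(p-d)/(2d)} .\qquad\square
$$

We will also use the following fact, which holds because every coupling must move mass $m/2$ from $A$ to the complement of $A'$:
$$
\hat\rho_1(A)\ge m,\quad \gamma(A')\le\frac m2,\quad \operatorname{dist}(A,\mathbb R^d\setminus A')\ge r\quad\Longrightarrow\quad W_2^2(\hat\rho_1,\gamma)\ge\frac{mr^2}2. \tag{7}
$$

## B. Proofs of main results

### B.1. Proof of Theorem 3.1

Define
$$
h_\tau=\Big(1+\frac{2\Lambda\tau}d\Big)^{d/2},\qquad \theta_\tau=\frac{\dot h_\tau}{h_\tau}=\frac{\Lambda}{1+2\Lambda\tau/d}.
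$$
Then $\theta_\tau\le\Lambda$ and $(\Lambda/\theta_\tau)^d=h_\tau^2$. Set $F_\tau=1_\Omega\,g_\tau^{\theta_\tau}(Z_\tau)/h_\tau$. Lemma A.2 with $\mu=\rho_\tau$ gives
$$
\int_0^1\mathbb EF_\tau^2\,d\tau\le H\mathcal R. \tag{8}
$$

Work on $\Omega$. Let $\tau_*$ be the first time at which $\Delta_\tau=\ell$, or $1$ if there is none. For $\tau<\tau_*$, the definition of the envelope gives
$$
g_\tau(\hat Z_\tau)\le h_\tau F_\tau+\theta_\tau\Delta_\tau. \tag{9}
$$
By (2), $\dot\Delta_\tau\le(K+\theta_\tau)\Delta_\tau+h_\tau F_\tau$. Integrating,
$$
\Delta_\tau\le e^Kh_\tau\int_0^\tau F_s\,ds\qquad(\tau\le\tau_*). \tag{10}
$$
Thus $1_\Omega(D\wedge\ell)\le e^Kh_1\int_0^1F_s\,ds$. Together with (8), this proves (3).

On $\Omega\cap\{D<\ell\}$, insert (10) into (9) and use $\theta_\tau\le d/(2\tau)$:
$$
g_\tau(\hat Z_\tau)\le h_1\Big(F_\tau+\frac{de^K}{2\tau}\int_0^\tau F_s\,ds\Big).
$$
Hardy's inequality bounds the $L^2(0,1)$ norm of the right side by $h_1(1+de^K)\|F\|_{L^2(0,1)}$. Now (8) gives (4). $\square$

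### B.2. Proof of Theorem 3.2 and Remark 2

Take $\Omega$, $\ell$ and $H$ from Lemma A.3. Since $|\hat Z_\tau|\le|Z_0|+B$,
$$
g_\tau(\hat Z_\tau)\le M:=(2+K)B+K|Z_0|,\qquad D\le e^KM. \tag{11}
$$
On $\Omega$ we have $M\le C(B+KR)$. Since $\mathbb E(1+|Z_0|)^2e^{|Z_0|^2/4}<\infty$, we also have $\mathbb E[M^21_{\Omega^c}]\le CB^2e^{-R^2/4}$.

**The case $p=\infty$.** The field $\hat v-v$ is $(\Lambda+K)$-Lipschitz, and $\{1+2(\Lambda+K)/d\}^d\le C\Lambda^d$. By (4), the event $\Omega\cap\{D<\ell\}$ contributes at most $C\eta$ to $\hat{\mathcal R}$. By (3) and Markov's inequality, $\mathbb P(\Omega,D\ge\ell)\le CR^2\eta$. Using (11) on this event and on $\Omega^c$ bounds $\hat{\mathcal R}$ by the right side of (5). Finally, $W_2^2\le e^{2K}\hat{\mathcal R}$.

**The case $d<p<\infty$.** We may assume $\epsilon>0$. Fix $0<\delta\le\ell$. Let $A_\tau(z)^2$ and $G_\tau(z)^p$ be the Lebesgue averages of $g_\tau^2$ and $|\nabla g_\tau|^p$ over $\mathbb B(z,\delta)$. We have $|\nabla g_\tau|\le\|\nabla\hat v_\tau\|_{\rm op}+K$ almost everywhere. Comparability and Fubini's theorem then give
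$$
\int_0^1\mathbb E[1_\Omega A_\tau(Z_\tau)^2]\,d\tau\le H\epsilon^2,\qquad \int_0^1\mathbb E[1_\Omega G_\tau(Z_\tau)^p]\,d\tau\le H(\Lambda+K)^p. \tag{12}
$$

Morrey's inequality [8] states that a Lipschitz function $g$ at $y$ differs from its average over $\mathbb B(y,w)$ by at most $C_{d,p}\,w$ times the $L^p$ average of $|\nabla g|$ over that ball. Apply it with $w=\delta/(2\lambda)$, where $\lambda\ge1$. This gives
$$
\sup_{|y-z|\le\delta/2}g_\tau(y)\le C\{\lambda^{d/2}A_\tau(z)+\delta\lambda^{-\alpha}G_\tau(z)\}.
$$

Suppose that $D\ge\delta/2$. Integrating (2) up to the first time at which $\Delta_\tau=\delta/2$ yields
$$
\delta\le C\int_0^1\{\lambda^{d/2}A_\tau(Z_\tau)+\delta\lambda^{-\alpha}G_\tau(Z_\tau)\}\,d\tau .
$$
By Jensen's inequality, either $\int_0^1A_\tau(Z_\tau)^2d\tau\ge c\delta^2\lambda^{-d}$ or $\int_0^1G_\tau(Z_\tau)^pd\tau\ge c\lambda^{p-d}$. Markov's inequality and (12) give
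$$
\mathbb P(\Omega,D\ge\delta/2)\le C(\lambda^d\epsilon^2\delta^{-2}+\Lambda^p\lambda^{d-p}).
$$

For $\delta\ge\epsilon$, choose $\lambda=\Lambda(\delta/\epsilon)^{2/p}\ge1$ to obtain
$$
\mathbb P(\Omega,D\ge\delta/2)\le C\eta\,\delta^{-2\alpha}. \tag{13}
$$
For $\delta<\epsilon$, this bound is trivial. Since $\alpha<1$, integrating (13) shows that $\mathbb E[D^21_{\Omega\cap\{D<\ell/2\}}]\le C\eta$. At $\delta=\ell$ it gives $\mathbb P(\Omega,D\ge\ell/2)\le CR^{2\alpha}\eta$. Combining these bounds with (11) proves (5). $\square$

**Proof of Remark 2.** Only Lemma A.2 needs to be changed. The field $f=\hat v_\tau-v_\tau$ is one-sided Lipschitz with constant $\Lambda'=\Lambda+K$. Form the envelope of $g=|f|$ with $\ell/2$ in place of $\ell$, and let $\theta\le\Lambda'$.

Each ball $\mathbb B(y',r)$ in the description of $\{g^\theta>s\}$ satisfies $|f(y')|\ge s+\theta r$. Put $w=\theta r/(6\Lambda')$ and $z=y'-2wf(y')/|f(y')|$. For $y\in\mathbb B(z,w)$, the unit vector $n$ along $y'-y$ makes an angle of at most $\pi/6$ with $f(y')$, and $|y'-y|\le3w$. Hence
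$$
|f(y)|\ge\langle f(y),n\rangle\ge\tfrac{\sqrt3}2(s+\theta r)-3\Lambda'w>s/2 .
$$
Also $\mathbb B(y',r)\subset\mathbb B(z,2r)$. Lemma A.1 with $\lambda=\theta/(12\Lambda')$ gives
$$
\mu(S\cap\{g^\theta>s\})\le H(12\Lambda'/\theta)^d\mu(g>s/2).
$$
So Lemma A.2 holds with the extra factor $4\cdot12^d$, and the remaining arguments are unchanged. $\square$

### B.3. Proof of Theorem 4.1

The upper bound is (5) with $K=0$ and $R^2=4\log(1/\eta)$. For the lower bound, we run the cascade in the Gaussian tail and then carry the cluster outward. Constants depend only on $d$ and $p$.

**Step 1. Coordinates.** Let $e_1$ be the first coordinate vector, and let $R$ be large. Write $y=Re_1+x/R$ and $m=R^{-d}\phi(Re_1)$. Then
$$
\gamma(dy)=m\exp\{-x_1-|x|^2/(2R^2)\}\,dx\le me^{-x_1}dx .
$$
We construct a field $u$ in the variable $x$ and set $\hat v_\tau(y)=u_\tau(x)/R$. Let $\sigma>0$ satisfy
$$
32\sqrt d\,\sigma\log(BR)\le1. \tag{14}
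$$
On $[0,1/2]$, use the field of Lemma A.4. In the variable $y$, the set $E$ has Gaussian mass at least $c_1m$.

**Step 2. Carrying the cluster outward.** Put $s_*=BR/6\ge1$ and
$$
V(s)=\min\Big\{(1+s)^2,\ \frac{1+s}{4\sqrt d\,\sigma},\ s_*\Big\}\ge1 .
$$
Starting from $s=0$ at time $1/2$, let $\dot s=6V(s)$ until $s=s_*$. By (14), this takes time at most
$$
\tfrac16\{1+4\sqrt d\,\sigma\log(1+s_*)+1\}\le\tfrac12 .
$$
During this period, let $w=\sqrt d\,\sigma V(s)$ and
$$
u_\tau(x)=6V(s)\min\{1,(2-|x-se_1|/w)_+\}\,e_1 .
$$
Afterwards, set $u=0$.

The cube $[-\sigma,\sigma]^d$ is translated rigidly by $s_*e_1$. The Lipschitz constant of $u_\tau$ is at most $6/\sigma$. Its support is a ball of radius $2w\le(1+s)/2$, on which $x_1\ge(s-1)/2$. Since $d\tau=ds/(6V)$ and $V\le(1+s)^2$, this period contributes
$$
\iint|u|^2e^{-x_1}\le C\sigma^d\int_0^\infty V^{d+1}e^{-s/2}ds\le C\sigma^d,
$$
and, for $p<\infty$,
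$$
\iint\|\nabla u\|_{\rm op}^pe^{-x_1}\le C\sigma^{d-p}\int_0^\infty V^{d-1}e^{-s/2}ds\le C\sigma^{d-p}.
$$

Adding the cost of the cascade, we obtain for large $R$ and every $p\in(d,\infty]$
$$
|\hat v|\le B,\qquad \mathcal R\le C_1mR^{-2}\sigma^d,\qquad \|\nabla\hat v\|_p\le C_1m^{1/p}\sigma^{-\alpha}. \tag{15}
$$

**Step 3. The Wasserstein error.** At time $1$, mass at least $c_1m$ lies in $\{y_1\ge R+B/7\}$. For large $R$,
$$
\gamma(y_1>R+B/14)\le e^{-R^2/2-R/14}\le c_1m/2 .
$$
By (7), $W_2^2(\hat\rho_1,\gamma)\ge c_2B^2m$.

**Step 4. Choice of parameters.** Define $R$ and $\sigma$ by
$$
C_1^{d+\alpha}mR^{-2\alpha}=\eta,\qquad \sigma=(C_1m^{1/p}/\Lambda)^{1/\alpha}.
$$
The function $R\mapsto mR^{-2\alpha}$ decreases continuously to zero. If $\eta_0$ is small, then $R$ is as large as required, and $\log(1/\eta)\le R^2\le3\log(1/\eta)$.

By (15), $\|\nabla\hat v\|_p\le\Lambda$. Since $\alpha+d/p=1$, we also have
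$$
\mathcal R^\alpha\le C_1^{d+\alpha}mR^{-2\alpha}\Lambda^{-d}=\epsilon^{2\alpha}.
$$
Moreover $m\ge c_3\eta\{\log(1/\eta)\}^\alpha$, so Step 3 gives the desired bound.

It remains to verify (14). If $p=\infty$, then $\sigma=C_1/\Lambda$ and $BR\le B\log(1/\eta)\le e^{c\Lambda}$. So (14) holds for small $c$. If $p<\infty$, then $B\le e^\Lambda$ and $\Lambda\ge1$ give
$$
\sigma\log(BR)\le C_1^{1/\alpha}m^{1/(p\alpha)}(1+\log R).
$$
The right side tends to zero as $R\to\infty$, so (14) holds for small $\eta_0$. $\square$

### B.4. Proof of Theorem 4.2

**(i)** Use Lemma A.4 with $p=\infty$ and $\sigma=8d/\Lambda$. If $C_0\ge2048$, then $\sigma\le1/256$. For small $\delta>0$, set $\hat v_\tau(y)=\delta u_\tau(y/\delta)$. This field is $\Lambda$-Lipschitz, its supremum norm is at most $8d^{3/2}\delta$, and
$$
\mathcal R\le28d^2\phi(0)\,\delta^{d+2}(17\sigma)^d .
$$

For small $\delta$, the set $\delta E$ has Gaussian mass at least $m=\frac12\phi(0)(\delta/16)^d$. It is carried into $A=[-\delta/256,\delta/256]^d$. The cube $A'=2A$ has Gaussian mass at most $\phi(0)(\delta/64)^d\le m/2$. By (7),
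$$
W_2^2(\hat\rho_1,\gamma)\ge2^{-18}\phi(0)\,\delta^{d+2}16^{-d}.
$$
Thus $W_2^2/\mathcal R\ge2^{-18}(28d^2)^{-1}(272\sigma)^{-d}$. This is at least $\{\Lambda/(C_0d)\}^d$ for a large absolute constant $C_0$.

**(ii)** Apply (i) in the first $d'=\min\{d,\lfloor\Lambda/(eC_0)\rfloor\}$ coordinates, and leave the others at rest. Projection cannot increase $W_2$, so $W_2^2/\mathcal R\ge\{\Lambda/(C_0d')\}^{d'}$.

If $d'<d$, this is at least $e^{d'}\ge e^{\Lambda/(2eC_0)}\ge(1+\Lambda/d)^{d/(2eC_0)}$. If $d'=d$, use the fact that $\log(x/C_0)/\log(1+x)$ is bounded away from zero for $x\ge eC_0$. $\square$

The same fields show that (3) itself is sharp. Take $R^2=2d+1$ in Lemma A.3. For small $\delta$ we have $D\le\ell$, and $D$ vanishes unless the first $d'$ coordinates of $Z_0$ have norm at most $1$. The other coordinates are independent of $D$ and have squared norm at most $2d$ with probability at least $1/2$. The left side of (3) is therefore at least $W_2^2/2$.

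### B.5. Proof of Theorem 4.3

Since $\|\nabla\hat v\|_p$ increases with $p$, it suffices to treat $p=d$. Fix $h\in(0,1]$ with $6h<\Lambda$. Divide $[0,h]^d$ into $n^d$ cells of side $a=h/n$, with centers $z_i$.

For any $\zeta>0$, there is a compactly supported Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near every $z_i$ and satisfies
$$
\int(\chi^2+|\nabla\chi|^d)\,dy\le\zeta .
$$
Indeed, near each center take $\log(r_2/|y-z_i|)/\log(r_2/r_1)$, truncated to $[0,1]$. Its gradient contributes $C_d\{\log(r_2/r_1)\}^{1-d}$, which is small when $r_1\ll r_2$ because $d\ge2$. Choose $r_*\in(0,1)$ so that $\chi=1$ on every ball $\mathbb B(z_i,ar_*/4)$.

On $[0,1/2]$, let $r$ decrease linearly from $1$ to $r_*$, and set
$$
\hat v_\tau(y)=\frac{\dot r}r\sum_i(y-z_i)\min\Big\{1,\Big(2-\frac{4|y-z_i|}{ar}\Big)_+\Big\}.
$$
This field contracts each $\mathbb B(z_i,a/4)$ onto $\mathbb B(z_i,ar_*/4)$. It is bounded by $a$, its Jacobian is bounded by $6/r$, and its support has volume at most $(rh)^d$.

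On $(1/2,1]$, set $\hat v_\tau(y)=\chi(y-(\tau-\frac12)e_1)\,e_1$. This translates all the contracted balls by $e_1/2$. Since $\phi\le1$,
$$
|\hat v|\le1,\qquad \mathcal R\le a^2+\zeta,\qquad \|\nabla\hat v\|_d^d\le(6h)^d+\zeta .
$$

Every trajectory moves by at most $a$ in the first period, and its first coordinate does not decrease in the second. The balls $\mathbb B(z_i,a/4)$ have total Gaussian mass at least $c_dh^d$. Hence
$$
W_2(\hat\rho_1,\gamma)\ge\mathbb E\langle\hat Z_1-Z_0,e_1\rangle\ge c_dh^d/2-a .
$$
Letting $n\to\infty$ and $\zeta\to0$ proves the theorem. $\square$

### B.6. Proof of Theorem 5.1

By assumption (iii), there is a constant $c$ such that the set
$$
\mathcal A=\{x:\ \|x\|_\infty\le c\log N,\ r_0(x)\le c\log N\}
$$
satisfies $\mathbb P(X^s\notin\mathcal A)\le CN^{-2}$.

Condition on the training sample. For each $x$, let $\mathcal R_x$ be the training risk of $\hat v(x,\cdot,\cdot)$. Let $\Lambda_x$ be the maximum of $1$ and the norm $\|\nabla\cdot\|_p$ of this field. For $x\in\mathcal A$, apply Theorem 3.2 with $B+K(1+c\log N)$ in place of $B$, and with $R^2=8\log N$. This gives
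$$
W(x)^2\le C(B+\log N)^2\{(\log N)^\alpha\Lambda_x^d\mathcal R_x^\alpha+N^{-2}\}.
$$

Assumption (i) gives $\mathbb E\mathcal R_{X^s}=\mathcal R^s$. Since $d/p+\alpha=1$, Hölder's inequality and (iv) yield
$$
\mathbb E[\Lambda_{X^s}^d\mathcal R_{X^s}^\alpha]\le2\Lambda^d(\mathcal R^s)^\alpha .
$$
This bounds the contribution of $\mathcal A$ to $\mathcal E^s$. Its contribution to $\mathcal E^t=\mathbb E[r_0(X^s)W(X^s)^2]$ is at most $c\log N$ times as large.

For every $x$, (11) gives $W(x)\le C(B+\|x\|_\infty)$. By the Cauchy–Schwarz inequality and (iii),
$$
\mathbb E\big[\{1+r_0(X^s)\}W(X^s)^21\{X^s\notin\mathcal A\}\big]\le CB^2N^{-1}.
$$
Adding the two contributions completes the proof. $\square$
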